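# How Much of the Global Top-K Gradient Can a Gradient Code Deliver?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gradient coding with biased compression sparsifies each coded gradient, although what the server would like is the top-$K$ part of the global gradient. We ask how much of that vector a redundant data allocation can deliver. The answer depends on the largest integer $t$ such that every $t$ data subsets meet on a responding device. We give a two-round scheme, with messages of length nearly linear in $K$, that retains a fraction $\Omega((K/D)^{1/(t+1)})$ of the top-$K$ energy in dimension $D$, for arbitrary local gradients. Conversely, for fixed $t$, no scheme using $D^{o(1)}$ bits retains more than $D^{-1/(t+1)+o(1)}$, with any encoders and any number of rounds, unless a responding device holds all the data. In particular, pairwise balance raises the retained fraction from $D^{-1/2}$, the limit of linear sketches, to $D^{-1/3}$. The same converse shows that the classical threshold for estimating $\ell_\alpha$ norms with little communication moves from $\alpha=2$ to exactly $\alpha=2t$.

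## I. Introduction

Gradient coding replicates training data so that distributed learning can proceed without the **stragglers** [2], [3]. Li, Xiao and Skoglund [1] combine it with **biased compression** in their method COCO-EF. The data follow a pairwise balanced allocation, each device compresses a linear combination of its local gradients, and the server adds the results.

Biased compression does not commute with this addition. The vectors $(2,1)$, $(-2,0)$ and $(0,-1)$ sum to zero, while their top-1 parts sum to $(0,-1)$. The analysis in [1] handles the mismatch through error feedback and an assumption on the compression discrepancy. We ask whether the redundancy itself can handle it: *can a gradient code find the large coordinates of the global gradient when they are invisible in every local one?*

A calculation in [1] suggests that it can. Let $x_k$ be the gradient of subset $k$, stored on $d_k$ of the $N$ devices, and let $x=\sum_kx_k$. Let $g_i=\sum_{k\in\mathcal S_i}x_k/d_k$ be the coded gradient of device $i$. With $\circ$ denoting the entrywise product, pairwise balance gives

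$$\sum_i g_i\circ g_i=\frac1N\,x\circ x+\sum_k\Big(\frac1{d_k}-\frac1N\Big)x_k\circ x_k. \tag{1}$$

Appendix A of [1] uses this identity, summed over coordinates, to bound a variance. It also says that the devices hold additive shares of $x\circ x$, in which large coordinates stand out more than in $x$. We determine what this and its higher-order analogues are worth, and prove that no other use of the overlaps gives a better exponent.

The closest earlier work falls into three groups.

- **Compressed gradient codes.** The schemes in [1], [4] compress linear combinations of local gradients. Those in [5], [6] recover the whole gradient, with total communication at least $D$. They do not address the top-$K$ part of the sum.
- **Linear sketches.** Ivkin et al. [7] locate heavy coordinates of the global gradient with a CountSketch [8] and fetch their values in a second round. We borrow that structure, together with subsampling [9] and bit tests [10]. We also use the observation of Håstad and Goldmann [11] that parties with overlapping views can evaluate low-degree polynomials.
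- **Communication lower bounds.** For disjoint data, the limits of norm estimation are known [12]. Overlapping data lead to the number-on-the-forehead model [13], where each party misses only one input. The set-disjointness bounds for that model [14], [15] separate an entry $t+1$ from entries at most $t$. We need a polynomially large gap with the exact exponent, and know of no earlier such bound for three or more parties. We take the Cauchy–Schwarz step from [13], the combination of product discrepancy with low-degree polynomials and repeated coordinates from [14], [15], and a dual polynomial supported on squares from [16].

We make three contributions.

- We give a scheme that retains a fraction $2^{-10}(K/D)^{1/(t+1)}$ of the top-$K$ energy, without error feedback or any bound on heterogeneity.
- Our main result is that the exponent $1/(t+1)$ is optimal for every fixed $t$ when the communication is $D^{o(1)}$. The proof is an induction that turns the inability of $m$ parties to *locate* a large entry into the inability of $m+1$ parties to *detect* one.
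- We determine which norms of the global gradient can be estimated with polylogarithmic communication.

Section II sets up the problem, Section III describes the scheme, and Section IV states the results. Section V gives examples and Section VI lists what remains open. The appendices contain the proofs.

## II. Problem Model

There are $N$ devices and $M$ data subsets, and the loss is $F=\sum_{k=1}^Mf_k$. Device $i$ holds the subsets in $\mathcal S_i\subseteq[M]$, where $|\mathcal S_i|\le r$. In a given iteration a set $\mathcal A$ of devices responds. In [1], each device straggles independently with probability $p$.

The **strength** $t(\mathcal A)$ is the largest $t\le M$ such that every $t$ subsets are held together by some device in $\mathcal A$.

Write $x_k=\nabla f_k(\theta)$ and $x=\sum_kx_k$. To count bits we use fixed-point gradients: $x_k\in\mathbb Z^D$ and $\|x\|_\infty\le W$, where $W\ge D\ge2$. As in exact gradient coding, the local gradients are otherwise arbitrary.

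A **$B$-bit scheme** uses shared randomness and any number of rounds. In each round the server broadcasts whatever it likes, free of charge. The devices in $\mathcal A$ reply with bit strings whose lengths are fixed by the broadcasts. The replies total at most $B$ bits on every integer input. The server then outputs any vector $\hat x\in\mathbb R^D$.

Let $\mathrm{Top}_K(x)$ keep the $K$ largest entries of $x$ in magnitude, where $1\le K\le D$. A scheme has **retention** $\rho$ if, for all admissible local gradients,

$$\mathbb E\|x-\hat x\|^2\le\|x\|^2-\rho\,\|\mathrm{Top}_K(x)\|^2. \tag{2}$$

Centralized top-$K$ sparsification has retention $1$, the largest possible value. Keeping $K$ random coordinates has retention $K/D$.

Retention measures progress per iteration. If $F$ is $L$-smooth, then

$$F(\theta-\hat x/L)\le F(\theta)-\frac{\|x\|^2-\|x-\hat x\|^2}{2L}. \tag{3}$$

## III. COPS: Coded Power Sketching

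Fix a target strength $t\ge1$. The scheme sketches the entrywise power

$$y=x^{\circ t}=\sum_{\mathbf k\in[M]^t}y_{\mathbf k},\qquad y_{\mathbf k}=x_{k_1}\circ\cdots\circ x_{k_t}.$$

When $t(\mathcal A)\ge t$, every term is known to some responding device.

Let $b=\lceil\log_2D\rceil$ and label the coordinates by $b$-bit strings. A **test of rate $\pi$** draws independent variables $\xi_l\in\{0,\pm1\}$, with $\Pr(\xi_l=1)=\Pr(\xi_l=-1)=\pi/2$. It consists of the $2b$ sums

$$Y_{a,v}=\sum_{l:\ \text{bit }a\text{ of }l\text{ is }v}\xi_l\,y(l),\qquad a\in[b],\ v\in\{0,1\}.$$

The test *nominates* the coordinate, if there is one, whose $a$-th bit is $1$ exactly when $|Y_{a,1}|>|Y_{a,0}|$.

We run $Kb$ independent tests at each rate $\pi=2^{-i}$ in $[1/(64bD),1]$. This gives $O(Kb^3)$ sums and $O(Kb^2)$ nominations. Let $Q$ be the smallest prime exceeding $\max\{2DW^t,N\}$.

**Algorithm 1: COPS**

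1. For each tuple $\mathbf k\in\mathcal S_i^t$, device $i$ sends the test sums of $y_{\mathbf k}$ modulo $Q$.
2. If some tuple is missing, the server outputs $0$. Otherwise it adds one copy for each tuple. This recovers the test sums of $y$, whose magnitudes are below $Q/2$. It broadcasts the nominated coordinates.
3. Each device sends these coordinates of its local gradients modulo $Q$.
4. The server outputs $\hat x$, equal to $x$ on the nominated coordinates and zero elsewhere.

Each device sends $O(r^tK\log^3D)$ symbols of $\mathbb F_Q$ and need not know who straggles.

The factor $r^t$ can be removed if at most $s$ devices straggle and every $t$ subsets share $s+1$ devices. We use a polynomial code as in [5], [6]. Let $c_{\mathbf k}(z)=\prod_i(1-z/i)$ over $\mathbb F_Q$, where $i$ ranges over the devices that do not hold all of $\mathbf k$. Device $i$ sends the test sums of $\sum_{\mathbf k}c_{\mathbf k}(i)y_{\mathbf k}$, which involves only its own tuples. The degrees are at most $N-s-1$, so the server can interpolate at $z=0$. Step 3 is treated in the same way.

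## IV. Performance Analysis

We begin with the probability $P_j$ that coordinate $j$ is nominated. Let $H$ index $K$ largest entries of $x$, and put $\tau=\sum_{l\notin H}y(l)^2$.

**Lemma 1.** *If $y(j)\neq0$ and $y(j)^2\ge\tau/(2D)$, then*

$$P_j\ge\tfrac1{128}\min\{1,\;Ky(j)^2/\tau\},$$

*where the minimum is $1$ if $\tau=0$.*

**Theorem 1 (Retention of COPS).** *If $t(\mathcal A)\ge t\ge1$, then COPS has retention $2^{-10}(K/D)^{1/(t+1)}$.*

Both statements are proved in Appendix A.

The converse needs a measure of what $m$ parties can learn about a sum when each misses one summand. We use three notions.

- A **cylinder product** on $(\mathbb Z^n)^m$ is a function $\chi=\prod_{i=1}^m\chi_i$, where $\chi_i$ takes values in $[-1,1]$ and does not depend on the $i$-th argument.
- A **mask** is a finitely supported random tuple $X=(X_1,\dots,X_m)$ of integer vectors with sum zero.
- An **$X$-fiber** is a function $\Phi(w)=\mathbb E\,\chi(X_1,\dots,X_{m-1},X_m+w)$, where $\chi$ is a cylinder product.

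For a finitely supported signed measure $\nu$ on $\mathbb Z^n$, let

$$\mathrm{disc}_m(\nu)=\inf_X\ \sup_{X\text{-fibers }\Phi}\Big|\sum_w\nu(w)\Phi(w)\Big|.$$

Fix positive integers $q,h,\kappa$ satisfying

$$q-1\ge\log_2^2h,\qquad h\ge288\,\kappa^2q^{5/2}. \tag{4}$$

An **$m$-party gadget** of length $n$ is a family of distributions $\mu_0,\dots,\mu_\kappa$ on $\mathbb Z^n$ with the following properties.

- **(G1)** Under $\mu_u$, all entries lie between $0$ and $\max\{u,m-1\}$.
- **(G2)** Under $\mu_u$, some entry always equals $u$.
- **(G3)** For all $\ell\ge1$ and all $u_1,\dots,u_\ell$, we have $\mathrm{disc}_m\big(\bigotimes_{c=1}^\ell(\mu_{u_c}-\mu_0)\big)\le(3q)^{-\ell}$.

Given a gadget and $n'\ge1+q^2hn$, we plant an entry $u\in\{0,\dots,\kappa\}$ as follows. For $z\in\{0,1\}^{q^2}$, draw independent vectors $V_i\sim\mu_{uz_i}$, $i\in[q^2]$. Write down $u$, then $h$ identical copies of each $V_i$, then zeros up to length $n'$. Permute the coordinates uniformly at random. Let $w$ be the result and $j$ the new position of the first entry. We denote the law of $(w,j)$ by $\Pi_{u,z}$.

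If $z\ne0$, the planted entry has at least $h$ identical decoys and cannot be located. The next lemma shows that it remains hard to locate when $z=0$.

**Lemma 2.** *Fix an $m$-party gadget, $n'\ge1+q^2hn$ and $\ell\ge1$. There is a mask $X$ on $\mathbb Z^{n'\ell}$ with the following property. Let $\psi_J\ge0$, $J\in[n']^\ell$, be functions with $\sum_J\psi_J\le1$. Suppose each is a linear combination of $X$-fibers with total absolute weight at most $\Lambda$. Then, for any $u_1,\dots,u_\ell$ and independent $(w_c,j_c)\sim\Pi_{u_c,0}$,*

$$\mathbb E\,\psi_{(j_1,\dots,j_\ell)}(w_1,\dots,w_\ell)\le(4\sqrt q)^\ell\max_{a\in\{0,\dots,\ell\}}\min\big\{h^{a-\ell},\;2\Lambda\,2^{-(q-1)a}\big\}. \tag{5}$$

The proof is in Appendix B.

**Lemma 3.** *Under (4), for every $m\ge1$ there is an $m$-party gadget of length at most $(2q^2h)^{m-1}$.*

The proof is in Appendix C. Up to powers of $q$, each additional party multiplies the length by $\kappa^2$.

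**Theorem 2 (Converse).** *Let the allocation and the responding set be arbitrary and known to everyone, with $1\le t=t(\mathcal A)<M$. Every $B$-bit scheme has retention*

$$\rho\le3\cdot10^4\;t^2\,\big(B+\lceil\log_2^2D\rceil+2\big)^{11/2}\;D^{-1/(t+1)}. \tag{6}$$

The proof is in Appendix D.

**Theorem 3 (Norm threshold).** *Fix a real $\alpha\ge1$, an allocation and a responding set with $1\le t=t(\mathcal A)<M$. Let $D\to\infty$ with $W=D^{O(1)}$. Estimating $\|x\|_\alpha$ within a factor $2$, with probability $2/3$, takes $\log^{O(1)}D$ bits if $\alpha\le2t$ and $D^{\Omega(1)}$ bits if $\alpha>2t$.*

The proof is in Appendix E. The case $t=1$ is classical [12], [17].

The theorems have the following consequences.

- **The exponent is exact.** Fix $t<M$ and let $N$, $r$, $K$ and $\log W$ be $D^{o(1)}$. The best retention achievable with $D^{o(1)}$ bits is $D^{-1/(t+1)+o(1)}$. If these parameters and the budget are polylogarithmic, the two bounds agree up to a polylogarithmic factor.
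- **Nonlinear encoding is necessary.** A scheme that accesses $x$ only through linear measurements modulo an integer, even adaptive ones, can be run by two devices with disjoint data. By (6), it retains at most $D^{-1/2+o(1)}$ with $D^{o(1)}$ bits, whatever the redundancy.
- **Training needs no error feedback.** COPS and Theorem 1 apply unchanged to real gradients with real symbols. Suppose the stragglers are independent across iterations, and $t(\mathcal A)\ge t$ with probability $\phi>0$. If $F\ge F^*$ is $L$-smooth, the updates $\theta^{n+1}=\theta^n-\hat x/L$ satisfy, by (3),

$$\frac1T\sum_{n=0}^{T-1}\mathbb E\|\mathrm{Top}_K(\nabla F(\theta^n))\|^2\le\frac{2^{11}L\,(F(\theta^0)-F^*)}{\phi\,T}\Big(\frac DK\Big)^{1/(t+1)}.$$

## V. Examples

### A. Pairwise balanced allocations

Here subsets $k\neq l$ share $d_kd_l/N$ devices. With independent stragglers,

$$\Pr\big(t(\mathcal A)<2\big)\le\sum_{k<l}p^{\,d_kd_l/N}.$$

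Outside this event, the allocation of [1] supports retention $\Omega((K/D)^{1/3})$.

Pairwise balance guarantees no better exponent. Take a prime $n_0\ge3$ and place $\lambda$ devices on each point $(u,v)\in\mathbb F_{n_0}^2$. Give subset $a\in\mathbb F_{n_0}$ to the devices on the line $v=au+a^2$. Then $N=\lambda n_0^2$ and $d_k=\lambda n_0$, and any two subsets share $\lambda=d_k^2/N$ devices. No three lines meet, so $t(\mathcal A)\le2$.

### B. Other allocations

A fractional repetition code [2] with at least two data groups has strength at most $1$. Its retention with $D^{o(1)}$ bits is therefore at most $D^{-1/2+o(1)}$, even if every subset is stored on half of the devices.

Counting $t$-sets shows that strength $t$ requires $r/M\ge N^{-1/t}$. This is nearly sufficient. Place each subset on each device independently with probability $\big(2t\ln M/((1-p)N)\big)^{1/t}$, assumed to be at most $1$. A union bound gives $t(\mathcal A)\ge t$ with probability at least $1-M^{-t}$.

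## VI. Conclusions

The overlaps that protect a gradient code against stragglers also let it search the global gradient. With subpolynomial communication, strength $t$ yields the retention exponent $1/(t+1)$, and no scheme does better.

The results are asymptotic, and we have not tested COPS numerically. Three questions remain open. Theorem 1 holds for every $K$, but the converse matches it only for $K=D^{o(1)}$. The hard instances use very large local gradients that nearly cancel, so better retention may be possible under bounded heterogeneity. Finally, we do not know when one round suffices.

## Appendix A: Proofs of Lemma 1 and Theorem 1

**Lemma 1.** Put $\pi^*=\min\{1/(4K),\,y(j)^2/(16b\tau)\}$. Since $\pi^*\ge1/(32bD)$, some rate $\pi$ in use lies in $(\pi^*/2,\pi^*]$. Consider a test of this rate and condition on $\xi_j\ne0$.

Another member of $H$ is sampled with probability at most $K\pi\le1/4$. The contributions of the coordinates outside $H\cup\{j\}$ to the $2b$ sums have total variance at most $b\pi\tau$. By Chebyshev's inequality and a union bound, one of these contributions has magnitude at least $|y(j)|/2$ with probability at most $4b\pi\tau/y(j)^2\le1/4$.

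If neither event occurs, the test nominates $j$. Each test therefore succeeds with probability at least $\pi/2\ge\pi^*/4$, and

$$P_j\ge1-e^{-Kb\pi^*/4}\ge1-\exp\big(-\tfrac1{64}\min\{1,Ky(j)^2/\tau\}\big).$$

Now use $1-e^{-z}\ge z/2$ on $[0,1]$. ∎

**Theorem 1.** Assume $x\neq0$, and put

$$E=\|\mathrm{Top}_K(x)\|^2,\qquad\rho_0=(K/D)^{1/(t+1)},\qquad\sigma^2=(\tau/D)^{1/t}.$$

We must show that $G=\sum_jP_jx(j)^2$ is at least $\rho_0E/1024$.

*Case 1: $\sigma^2\le\rho_0E/(2K)$.* The coordinates $j\in H$ with $x(j)^2\ge E/(2K)$ carry energy at least $E/2$. Each satisfies

$$y(j)^2\ge\frac{\tau}{D\rho_0^t}=\frac{\rho_0\tau}K.$$

Lemma 1 gives $P_j\ge\rho_0/128$, so $G\ge\rho_0E/256$.

*Case 2: $\sigma^2>\rho_0E/(2K)$.* Let $U=\{l\notin H:y(l)^2\ge\tau/(2D)\}$. Then $\sum_{l\in U}y(l)^2\ge\tau/2$, and every $l\in U$ has $x(l)^2\ge\sigma^2/2>\rho_0E/(4K)$.

If $Ky(l)^2\ge\tau$ for some $l\in U$, the same holds throughout $H$, and $G\ge E/128$. Otherwise Lemma 1 gives $\sum_{l\in U}P_l\ge K/256$, and $G\ge\rho_0E/1024$. ∎

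## Appendix B: Proof of Lemma 2

Write $|\nu|=\sum_w|\nu(w)|$. We first record two facts.

**(F1)** Translates of cylinder products are cylinder products. Hence the sum of independent masks is at least as good as each summand, as conditioning on the others shows. One mask therefore comes arbitrarily close to the infimum for any finite list of measures. It follows that $\mathrm{disc}_m$ is a seminorm. Also $\mathrm{disc}_m(\nu)\le|\nu|$.

**(F2)** Pushing $\nu$ forward by an integer affine map $w\mapsto Aw+w_0$ does not increase $\mathrm{disc}_m$. To see this, use the mask $(AX_1,\dots,AX_m)$ and note that $\chi(Ax_1,\dots,Ax_m+w_0)$ is a cylinder product. Together with (F1), this gives $\mathrm{disc}_m(\nu\otimes\nu')\le\mathrm{disc}_m(\nu)\,|\nu'|$.

**Extrapolation weights.** For $z\in\{0,1\}^{q^2}$ of Hamming weight $|z|$, define

$$\omega(z)=\sum_{i=-q}^{q}(-1)^i\,\frac{\binom{2q}{q+i}}{\binom{2q}{q}}\cdot\frac{\mathbf 1\{|z|=i^2\}}{\binom{q^2}{i^2}}.$$

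Then $\omega(0)=1$ and $|\omega|=4^q/\binom{2q}q\le2\sqrt q$.

The average of a polynomial of degree below $q$ over $\{|z|=i^2\}$ is a polynomial in $i$ of degree below $2q$. The $2q$-th finite difference annihilates it. Consequently

$$\hat\omega(I)=\sum_z\omega(z)(-1)^{\sum_{i\in I}z_i}$$

vanishes for $|I|<q$. For every $I$ we have $|\hat\omega(I)|\le2\sqrt q$.

Let $\nu_u=\sum_z\omega(z)\bigotimes_i\mu_{uz_i}$. Substituting $\mu_{uz_i}=\frac{\mu_0+\mu_u}2+(-1)^{z_i}\frac{\mu_0-\mu_u}2$ gives

$$\nu_u=\sum_{|I|\ge q}\hat\omega(I)\bigotimes_{i\in I}\frac{\mu_0-\mu_u}2\ \bigotimes_{i\notin I}\frac{\mu_0+\mu_u}2.$$

Expand a product of $a$ such measures and apply (G3), (F1) and (F2). Since $\binom{q^2}i\le(eq)^i$ for $i\ge q$,

$$\mathrm{disc}_m(\nu_{u_1}\otimes\dots\otimes\nu_{u_a})\le\Big(2\sqrt q\sum_{i\ge q}\binom{q^2}i(6q)^{-i}\Big)^a\le\big(2\sqrt q\;2^{1-q}\big)^a. \tag{7}$$

**Decomposition.** Let $\Psi(z_1,\dots,z_\ell)$ be the expectation in (5) when $(w_c,j_c)\sim\Pi_{u_c,z_c}$ independently. Put $\omega'=\mathbf 1_{\{0\}}-\omega$, so that $\omega'(0)=0$ and $|\omega'|\le2\sqrt q$. Then

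$$\Psi(0,\dots,0)=\sum_{C\subseteq[\ell]}T_C,\qquad T_C=\sum_{z_1,\dots,z_\ell}\ \prod_{c\in C}\omega(z_c)\prod_{c\notin C}\omega'(z_c)\ \Psi(z_1,\dots,z_\ell).$$

We bound $T_C$ in two ways, writing $a=|C|$.

*First bound.* Only terms with $z_c\ne0$ for all $c\notin C$ contribute. Given $(w_1,\dots,w_\ell)$, the indices $j_c$ are independent, and $j_c$ is uniform on the positions where $w_c$ equals $u_c$. By (G2), there are at least $h$ such positions when $z_c\ne0$. Every value of $(j_1,\dots,j_\ell)$ thus has conditional probability at most $h^{a-\ell}$. Since $\psi_J\ge0$ and $\sum_J\psi_J\le1$,

$$|T_C|\le(2\sqrt q)^\ell h^{a-\ell}.$$

*Second bound.* Condition on the $\ell$ permutations, which fixes $J$. Then $T_C$ is an average of terms $\sum_w\nu(w)\psi_J(w)$. Each $\nu$ is an integer linear image of $\bigotimes_{c\in C}\nu_{u_c}\otimes\nu'$, where $|\nu'|\le(2\sqrt q)^{\ell-a}$. By (7) and (F2),

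$$\mathrm{disc}_m(\nu)\le(2\sqrt q)^\ell\,2^{-(q-1)a}.$$

As $C$, the $u_c$ and the permutations vary, only finitely many measures $\nu$ occur, and they do not depend on the $\psi_J$. By (F1), choose one mask $X$ that meets all these bounds within a factor $2$. Then

$$|T_C|\le(2\sqrt q)^\ell\cdot2\Lambda\,2^{-(q-1)a}.$$

Taking the smaller bound and summing over the $2^\ell$ sets $C$ proves (5). ∎

## Appendix C: Proof of Lemma 3

For $m=1$, take $n=1$ and let $\mu_u$ be the point mass at $u$. One-party cylinder products are constants, so the discrepancy in (G3) is zero.

**Construction.** Suppose an $m$-party gadget of length $n$ is given, and put $n'=1+q^2hn\le2q^2hn$. Draw $(w,j)\sim\Pi_{u,0}$ and an independent uniform $\eta\in\{0,1\}^{n'}$. Let $\mu'_u$ be the law of

$$w+\eta-\eta_je_j,$$

where $e_j$ is the $j$-th unit vector. Thus a random bit is added to every entry except the planted one. Properties (G1) and (G2) hold for $m+1$ parties. It remains to prove (G3).

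**Telescoping.** Under $\Pi_{u,0}$, the law of $(w-ue_j,j)$ does not depend on $u$. Hence, for any function $\Phi$ and $u<\kappa$,

$$\mathbb E_{\mu'_{u+1}}\Phi-\mathbb E_{\mu'_u}\Phi=2\,\mathbb E\big[(2\eta_j-1)\Phi(w+\eta)\big],\qquad(w,j)\sim\Pi_{u,0}.$$

Now take $\ell$ blocks. Write $w=(w_c)$, $J=(j_c)$ and $\eta=(\eta_c)$, and put $\gamma_J(\eta)=\prod_c(2\eta_{c,j_c}-1)$. Let $\nu=\bigotimes_c(\mu'_{u_c}-\mu'_0)$. Telescoping each factor produces at most $\kappa^\ell$ terms, so

$$\Big|\sum_v\nu(v)\Phi(v)\Big|\le(2\kappa)^\ell\max_{u'_1,\dots,u'_\ell}\ \mathbb E_{w,J}\big|\mathbb E_\eta\,\gamma_J(\eta)\Phi(w+\eta)\big|, \tag{8}$$

where $(w_c,j_c)\sim\Pi_{u'_c,0}$ independently.

**Removing one party.** Let $X$ be the $m$-party mask from Lemma 2, and let $Z$ be independent and uniform on $\{-R,\dots,R\}^{n'\ell}$. We use the $(m+1)$-party mask

$$(X_1,\dots,X_{m-1},X_m-Z,Z).$$

Let $\Phi$ be the fiber of a cylinder product $\chi$ for this mask. Shifting $Z$ by $w$ changes its law by $o(1)$ in total variation as $R\to\infty$. Therefore

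$$\Phi(w+\eta)=\mathbb E_{X,Z}\,\chi(X_1,\dots,X_{m-1},X_m+w-Z,\;Z+\eta)+o(1),$$

uniformly in $\chi$, $\eta$ and the finitely many $w$ that occur in (8).

Write $\chi=\chi_{m+1}\chi^\circ$, where $\chi^\circ=\prod_{i\le m}\chi_i$. In the last display, the factor $\chi_{m+1}$ does not depend on $\eta$. The Cauchy–Schwarz inequality gives

$$\big|\mathbb E_\eta\,\gamma_J(\eta)\Phi(w+\eta)\big|\le\sqrt{\psi_J(w)}+o(1), \tag{9}$$

where

$$\psi_J(w)=\mathbb E_{X,Z}\Big(\mathbb E_\eta\,\gamma_J(\eta)\,\chi^\circ(X_1,\dots,X_{m-1},X_m+w-Z,\;Z+\eta)\Big)^2.$$

**Applying Lemma 2.** The functions $\gamma_J$ are orthonormal and $|\chi^\circ|\le1$. Bessel's inequality therefore gives $\sum_J\psi_J\le1$.

Expand the square using an independent copy $\eta'$ of $\eta$. For fixed $Z,\eta,\eta'$, the function

$$(x_1,\dots,x_m)\mapsto\chi^\circ(x_1,\dots,x_m-Z,Z+\eta)\;\chi^\circ(x_1,\dots,x_m-Z,Z+\eta')$$

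is an $m$-party cylinder product. Thus $\psi_J$ is a signed average of $X$-fibers, and Lemma 2 applies with $\Lambda=1$.

If $a\le\ell/\log_2h$, then $h^{a-\ell}\le(2/h)^\ell$. Otherwise (4) gives $2\cdot2^{-(q-1)a}\le2h^{-\ell}\le(2/h)^\ell$. Hence

$$\mathbb E\,\psi_J(w)\le(8\sqrt q/h)^\ell.$$

Combine this with (8), (9) and Jensen's inequality, and let $R\to\infty$. By (4),

$$\mathrm{disc}_{m+1}(\nu)\le\big(32\kappa^2\sqrt q/h\big)^{\ell/2}\le(3q)^{-\ell}.$$

This is (G3). ∎

## Appendix D: Proof of Theorem 2

**Reduction.** Put $m=t+1$. Some $m$ subsets are not held together by any responding device. Number them $1,\dots,m$ and set all other local gradients to zero.

Fix the randomness of the scheme. There are at most $2^B$ transcripts. A transcript occurs exactly when every responding device's replies agree with it, given the broadcasts that the transcript dictates. Each device misses one of $x_1,\dots,x_m$, so the indicator of a transcript is a cylinder product.

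**Parameters.** Set

$$q=B+\lceil\log_2^2D\rceil+2,\qquad S=D^{1/(t+1)},\qquad h=\Big\lfloor\frac S{2q^2}\Big\rfloor,\qquad\kappa=\Big\lfloor\sqrt{\frac h{288q^{5/2}}}\Big\rfloor.$$

We may assume that $\rho>0$ and that the right side of (6) is below $1$. Then $\kappa\ge1$, condition (4) holds, and

$$h\ge\frac S{4q^2},\qquad\kappa^2\ge\frac h{1152\,q^{5/2}},\qquad\max\{\kappa,t\}\le W.$$

Lemma 3 gives an $m$-party gadget whose length $n$ satisfies $1+q^2hn\le(2q^2h)^{t+1}\le D$. Let $X$ be the mask of Lemma 2 for $n'=D$ and $\ell=1$.

**Hard input.** Independently of $X$, draw $(w,j)\sim\Pi_{\kappa,0}$ and independent uniform signs $\xi\in\{\pm1\}^D$. Set

$$x_k=\xi\circ X_k\quad(k<m),\qquad x_m=\xi\circ(X_m+w).$$

Then $x=\xi\circ w=\xi_j\kappa e_j+x'$, where $\|x'\|_\infty\le t$ by (G1). This distribution does not depend on the randomness of the scheme.

Let $v=\hat x/\|\hat x\|$, with $v=0$ if $\hat x=0$. Optimizing over the length of $\hat x$ gives

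$$\|x\|^2-\|x-\hat x\|^2\le\langle x,v\rangle^2\le2\kappa^2v_j^2+2\langle x',v\rangle^2. \tag{10}$$

**The planted entry.** For every $w\in\mathbb Z^D$ and $l\in[D]$, let $\psi_l(w)=\mathbb E_{\xi,X}\,v_l^2$ on the input above. These functions are nonnegative and sum to at most $1$. Summing over transcripts and averaging over $\xi$ expresses each as a combination of $X$-fibers of weight at most $2^B$. Since $2^{B+2-q}\le1/D\le1/h$, Lemma 2 gives

$$\mathbb E\,v_j^2\le4\sqrt q/h. \tag{11}$$

**The other entries.** Condition on $(w,j)$. For a fixed unit vector $v$, the variable $\langle x',v\rangle$ is a Rademacher sum of variance at most $t^2$. Hence $\mathbb E\exp(\langle x',v\rangle^2/(4t^2))\le\sqrt2$. The scheme has at most $2^B$ possible outputs. Bounding their maximum by Jensen's inequality gives

$$\mathbb E\langle x',v\rangle^2\le4t^2\ln(2^B\sqrt2)\le3t^2q. \tag{12}$$

**Conclusion.** Average (10)–(12) over the randomness of the scheme. Since $\|\mathrm{Top}_K(x)\|^2\ge\kappa^2$, definition (2) yields

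$$\rho\le\frac{8\sqrt q}h+\frac{6t^2q}{\kappa^2}\le\frac{6920\,t^2q^{7/2}}h\le\frac{27680\,t^2q^{11/2}}S.$$

This implies (6). ∎

## Appendix E: Proof of Theorem 3

**The case $\alpha\le2t$.** We use the following result [17], [18]. For fixed $0<\beta\le2$, there is a random integer matrix with $O(1)$ rows and entries of size $(DU)^{O(1)}$ whose product with any $y\in\{-U,\dots,U\}^D$ determines $\|y\|_\beta$ within a factor $2$, with probability $2/3$.

Apply this with $\beta=\alpha/t$, $y=x^{\circ t}$ and $U=W^t$. The server obtains the product as in Algorithm 1, using a larger prime $Q=D^{O(1)}$. It then uses $\|x\|_\alpha=\|y\|_{\alpha/t}^{1/t}$.

**The case $\alpha>2t$.** Repeat the scheme $O(\log D)$ times and take the median, so that the error probability is at most $1/D$. Let $B$ be the resulting cost. Define $q$ as in Appendix D, set

$$h=\big\lfloor(D/q^2)^{1/t}/(2q^2)\big\rfloor,$$

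and define $\kappa$ from $h$ as before.

Suppose that $B\le D^\epsilon$. For a sufficiently small $\epsilon=\epsilon(t,\alpha)>0$ and large $D$, condition (4) holds and $4tD^{1/\alpha}<\kappa\le W$. Lemma 3 gives a $(t+1)$-party gadget of length at most $D/q^2$.

For $z\in\{0,1\}^{q^2}$, draw $x\sim\bigotimes_i\mu_{\kappa z_i}$ and pad it with zeros. Split it among $t+1$ subsets as in Appendix D, without signs, using a mask that meets the bound (7) for the padded measure $\nu_\kappa$ within a factor $2$.

If $z=0$, then $\|x\|_\alpha\le tD^{1/\alpha}$. Otherwise $\|x\|_\alpha\ge\kappa$. Let $A(z)$ be the probability that the estimate is at most $2tD^{1/\alpha}$. Then $A(z)$ is within $1/D$ of $\mathbf 1\{z=0\}$, so

$$\sum_z\omega(z)A(z)\ge1-2\sqrt q/D.$$

On the other hand, summing (7) over transcripts bounds the same quantity by

$$2^B\cdot4\sqrt q\;2^{1-q}\le2\sqrt q/D.$$

For large $D$ these bounds are incompatible. Hence $B>D^\epsilon$, and the original scheme uses $D^{\Omega(1)}$ bits. ∎
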